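# SOLUTION STABILITY OF LINEAR COMPLEMENTARITY PROBLEMS UNDER SMOOTH PERTURBATIONS IS UNDECIDABLE, WITH APPLICATIONS TO PARAMETRIC MPECS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Lin, and Ye proved that a local solution of a mathematical program with equilibrium constraints survives every twice continuously differentiable perturbation if second-order growth and the no nonzero abnormal multiplier constraint qualification hold. We show that this qualification cannot be replaced by a necessary and sufficient condition that an algorithm can check. This is so even when the only constraint is a linear complementarity problem $0\le x\perp Mx\ge0$, where $M$ is an integer matrix of unrestricted order and the origin is the only feasible point. From any two-register machine we compute such a matrix. If the machine runs forever, the solution survives every twice continuously differentiable perturbation and moves at a Lipschitz rate. If the machine halts, a polynomial perturbation removes all nearby feasible points. By contrast, the same question is decidable for affine perturbations and for continuous perturbations. We also show that the degree of the polynomial needed to destroy a solution has no computable bound.

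**Key words.** mathematical program with equilibrium constraints, linear complementarity problem, stability, constraint qualification, undecidability

**AMS subject classifications.** 49K40, 90C31, 90C33, 03D35

## 1. Introduction.

We study the parametric mathematical program with equilibrium constraints (MPEC)

$$
(\mathrm{MPEC}_p)\qquad
\begin{array}{ll}
\min\limits_x & f(x,p)\\
\text{s.t.} & g(x,p)\le0,\quad h(x,p)=0,\\
&0\le G(x,p)\perp H(x,p)\ge0,
\end{array}
$$

with $C^2$ data and reference parameter $p=0$. Extending work of Robinson [16], Guo, Lin, and Ye [10, Theorems 3.2, 5.2, and 5.4] proved the following. Suppose that second-order growth and the MPEC no nonzero abnormal multiplier constraint qualification (MPEC-NNAMCQ) hold at $x^*$. Then each neighborhood of $x^*$ contains a locally optimal solution for all small $p$, and the localized solution mapping is continuous at $p=0$.

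They also observed that the MPEC-NNAMCQ is incomparable with the Mangasarian–Fromovitz condition on a branch, which Izmailov [12] had used. Gfrerer and Klatte [7] later obtained existence and stability results through directional regularity. One may therefore ask for the weakest condition under which the conclusions of [10] remain true.

We prove that no algorithm can check this weakest condition. It suffices to consider

$$
\min_x\ \|x\|^2\qquad\text{s.t.}\qquad 0\le x\perp Mx\ge0, \tag{1.1}
$$

where $M$ is an integer *$R_0$-matrix*, which means that the origin is the only feasible point. Here the constraints are linear, zero is a multiplier, and the critical cone is $\{0\}$. Thus second-order growth and all second-order sufficient conditions of [10] hold. What remains is the stability of the unique solution of a linear complementarity problem (LCP), and we show that this is undecidable for smooth perturbations.

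For (1.1), the MPEC-NNAMCQ holds exactly when $M$ is a $P$-matrix, by a theorem of Dontchev and Rockafellar [4]. Stability under affine perturbations was studied by Ha [11], Gowda and Pang [9], and Gowda [8], and the examples of Kelly and Watson [13] show that the geometry involved is delicate. That property is nevertheless decidable by Tarski's theorem [17]. At the other extreme, one may allow all uniformly small continuous perturbations of $G$ and $H$. By Hopf's theorem, the solution then survives exactly when $x\mapsto\min\{x,Mx\}$ has nonzero degree, which is again decidable; see [6]. The perturbations considered in [10] lie between these two decidable classes.

The closest undecidability result known to us is due to Franek and Krčál [5]. They showed that robust solvability under continuous perturbations is undecidable for certain underdetermined piecewise linear systems. Square systems, such as an LCP, lie in the range where they proved decidability. Undecidability is also known for the asymptotic stability of piecewise linear dynamical systems [1], where iterating the map simulates a machine.

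An LCP involves no iteration, and in our construction the perturbation has to carry out the computation. One variable serves as time. A small perturbation that avoids all solutions is forced to trace a path in a prescribed graph, and two winding numbers along this path act as counters with zero tests.

Section 2 defines persistence and gives an undecidable problem about paths in graphs. Section 3 builds a square piecewise linear system from a graph, and section 4 determines when that system is stable. Section 5 draws the consequences for $(\mathrm{MPEC}_p)$.

We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$, componentwise for vectors. An unmarked norm is Euclidean, $\mathcal B_\rho$ is the open ball of radius $\rho$ about the origin, and $\mathbf 1$ is the vector of ones. "Homogeneous" means positively homogeneous of degree one.

## 2. Preliminaries.

**2.1. Persistence.** A *parametrization* of (1.1) is a problem $(\mathrm{MPEC}_p)$ with $C^2$ data, without $g$ and $h$, such that $f(x,0)=\|x\|^2$, $G(x,0)=x$, and $H(x,0)=Mx$. Its feasible set is denoted by $\mathcal X(p)$ and its set of locally optimal solutions by $\mathcal O(p)$.

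DEFINITION 2.1. *An $R_0$-matrix $M$ is* persistent *if, for every parametrization of* (1.1) *and every $\rho>0$, we have $\mathcal O(p)\cap\mathcal B_\rho\ne\emptyset$ for all sufficiently small $p$.*

We will use an elementary fact several times. If a continuous homogeneous map $\Phi$ vanishes only at the origin, then $\|\Phi(W)\|\ge c\|W\|$ for some $c>0$, and hence the range of $\Phi$ is a closed cone.

**2.2. Counter graphs.** Consider a simple graph with vertices $1,\dots,d$, where $d\ge2$. Identify vertex $k$ with the $k$th unit vector $y^k\in\mathbb R^d$, and let $Y$ be the union of the vertices and the segments joining adjacent vertices. Put

$$
V:=\{v\in\mathbb R^2\mid \|v\|_1=1\}\cup([1,3]\times\{0\}).
$$

DEFINITION 2.2. *A* counter graph *is such a graph together with linear maps $v^1,v^2:\mathbb R^d\to\mathbb R^2$ such that, for $j=1,2$ and all $k$,*

$$
v^j(y^k)\in\{(\pm1,0),(0,\pm1),(3,0)\},\qquad v^j(Y)\subseteq V,\qquad v^j(y^1)=v^j(y^d)=(3,0).
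$$

*For a continuous path $\gamma$ in $Y$ from $y^1$ to $y^d$, let $\theta^j(t)$ be the continuous argument of $v^j(\gamma(t))$ with initial value zero. The path is* admissible *if, for $j=1,2$, we have $\theta^j(t)=0$ whenever $\gamma(t)$ is a vertex at which $v^j=(3,0)$.*

A continuous path passes from one vertex to a different one only finitely many times. In between, it stays in the open star of the last vertex visited, which is contractible. An admissible path can therefore be replaced by an admissible walk along whole edges. Such a walk satisfies

$$
v^j_1(\gamma(t))>1\quad\Longrightarrow\quad\theta^j(t)=0. \tag{2.1}
$$

A *two-register machine* has finitely many states, including an initial state and a halting state. In a nonhalting state, it either increments a register, or branches on whether a register is zero and decrements it if it is not. We always start with empty registers. The set of machines that never halt is not recursively enumerable [14, Chapter 14].

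The next proof combines the arithmetic encoding of Minsky [14] and Conway [2] with Post's observation [15] that a deterministic computation may be treated as an undirected system.

LEMMA 2.1. *From a two-register machine one can compute a counter graph that has an admissible path if and only if the machine halts.*

*Proof.* Encode register contents $(r_1,r_2)$ by $2^{r_1}3^{r_2}$. For each nonhalting state $\mathsf s$ and each $i\in\{0,\dots,5\}$, one step is then described by a rule

$$
(\mathsf s,6k+i)\longmapsto(\mathsf s',ak+b)
$$

with integers $a,b$. We use this rule for all $k\in\mathbb Z$. Every nonhalting configuration has exactly one successor, and it leads to the halting state if and only if its successor does.

We first build a multigraph on which a walk carries counters $(c_1,c_2)\in\mathbb Z^2$. Traversing an edge adds a given vector to the counters, and traversing it backward subtracts that vector. There is a node for each state, at which we require $c_2=0$. For each rule, add three nodes and the edges

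$$
\mathsf s\xrightarrow{(-i,0)}X\xrightarrow{(0,0)}X'\xrightarrow{(0,0)}X''\xrightarrow{(b,0)}\mathsf s'.
$$

Put a loop $(-6,1)$ at $X$ and a loop $(a,-1)$ at $X''$, and require $c_1=0$ at $X'$. Join a start node to the initial state $\mathsf s_0$ by an edge $(1,0)$. Join the halting state to an end node by two edges $(0,0)$, through a new node that has a loop $(1,0)$. Require $c_1=c_2=0$ at the start and end nodes.

A halting computation gives a walk from start to end that meets all requirements. Conversely, follow such a walk until it first reaches the halting state, and assign to it the configuration

- $(\mathsf s_0,1)$ at the start node, and $(\mathsf s,c_1)$ at a state node $\mathsf s$;
- $(\mathsf s,c_1+6c_2+i)$ at $X$ and $X'$;
- $(\mathsf s',c_1+ac_2+b)$ at $X''$.

The assigned configuration changes only between $X'$ and $X''$, where it moves one machine step forward or backward. Hence $(\mathsf s_0,1)$ leads to the halting state.

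Finally, set $v^j=(3,0)$ at the nodes requiring $c_j=0$, and $v^j=(1,0)$ at the other nodes. Subdivide each edge with at least two new vertices. Label the new vertices in $\{\|v\|_1=1\}$ so that $v^j$ starts and ends at $(1,0)$ and makes as many signed full turns as the edge adds to $c_j$. Number the start node $1$ and the end node $d$. At the original nodes we have $\theta^j=2\pi c_j$, which proves the equivalence. ∎

## 3. The system associated with a counter graph.

Fix a counter graph, and set

$$
\varepsilon:=\frac1{1000d},\quad K:=100d,\quad R:=K^6,\quad \Delta:=\frac{\varepsilon}{4R},\quad T:=\frac{10R}{\Delta},\quad a^*:=2T-2R.
$$

We first define a network that stores the two counters. We then add switches, whose purpose is to restrict how a perturbation can move the right-hand sides of all the equations.

**3.1. The network.** Let $J:=\{1,\dots,d\}\cup J^1\cup J^2$, where each block $J^j$ has eight indices. The unknown is $\omega\in\mathbb R^{J\cup\{0\}}$. Its components in block $j$ are called $u,w_0,w_1,w_2,z_1,z_2,\bar z_1,\bar z_2$, and we write $u_j$ for $u$ when the block matters. For a right-hand side $q$, consider

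$$
\begin{aligned}
\omega_k&=q_k &&(k=1,\dots,d),\\
w_i&=q_{w_i}+u^+ &&(i=0,1,2),\\
z_i&=q_{z_i}+w_0^+-2w_1^++w_2^+-\textstyle\sum_{k=1}^d v_i^j(y^k)\omega_k^+ &&(i=1,2),\\
\bar z_i&=q_{\bar z_i}+w_0^+-2w_1^++w_2^++\textstyle\sum_{k=1}^d v_i^j(y^k)\omega_k^+ &&(i=1,2),\\
u&=q_u+w_0^+-w_2^+-z_2^++\bar z_2^+,\\
\omega_0&=q_0+2\textstyle\sum_{l\in J}\omega_l^+,
\end{aligned}\tag{3.1}
$$

where the four middle lines are imposed in each block. We abbreviate (3.1) as $\omega=q+N\omega^+$. The entries of $N$ have absolute value at most $3$, and its diagonal and its column $0$ vanish. Define

$$
\operatorname{out}(\omega):=\omega_0^++\sum_{\text{both blocks}}(z_1^+-\bar z_1^+).
$$

Put $\nu_l=3$ for the components $z_1$, $\nu_l=1$ for the components $\bar z_1$, and $\nu_l=2$ for all other $l\in J$. Every solution of (3.1) satisfies

$$
\operatorname{out}(\omega)\ge q_0+\sum_{l\in J}\nu_l\omega_l^+,\qquad\text{with equality if }\omega_0\ge0. \tag{3.2}
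$$

Let $\bar q:=\max_{l\in J}|q_l|$. Within a block, the $w_i$ differ from one another by at most $2\bar q$. It follows successively that $|z_i|,|\bar z_i|\le(3d+5)\bar q$, $|u|\le(3d+8)\bar q$, and $|w_i|\le(3d+9)\bar q$. Since $d\ge2$, we obtain

$$
\sum_{l\in J}|\omega_l|\le72d^2\bar q,\qquad |\operatorname{out}(\omega)|\le K^2\|q\|_\infty. \tag{3.3}
$$

Each block is designed to compute the following planar map. With $\operatorname{sh}(a,\vartheta):=(a-\vartheta)^+-(-a-\vartheta)^+$ and $\vartheta(u):=\min\{|u-2|,2\}$, let

$$
\Psi(v,u):=\Big(\operatorname{sh}(v_1,\vartheta(u)),\ \operatorname{sh}(v_2,\vartheta(u))+(u-4)^+-u^-\Big). \tag{3.4}
$$

Note that $\Psi_1((3,0),u)\ge1$ for all $u$.

**3.2. The switches.** A switch $i$ consists of a vector $c^i\in\mathbb Q^{J\cup\{0\}}$, a number $e_i$, and a sign $\chi_i$. Unless stated otherwise, $c^i_l=-K$ for $l\in J$ and $\chi_i=-1$. There are three kinds of switches, and the first two carry a further sign $\sigma_i$.

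(a) There are four *reference switches*, one for each $(\chi_i,\sigma_i)\in\{\pm1\}^2$. They have $c_0^i=-10$ and $e_i=\sigma_i\varepsilon$.

(b) There is one *test switch* for each choice of $(I,c,m,\sigma_i)$ in the table below. It has $c^i_l=c$ for $l\in I$, $c^i_0=3$, and $e_i=-3-m$.

| $I$ | $c$ | $m$ | $\sigma_i$ |
|---|---|---|---|
| $\emptyset$ | $0$ | $-\sigma_i\varepsilon$ | $\pm1$ |
| $\{l\}$ with $l\in J^1\cup J^2$ | $3$ | $3\nu_l-\sigma_i\varepsilon$ | $\pm1$ |
| $\{1,\dots,d\}$ | $3$ | $6d-2-\sigma_i\varepsilon$ | $\pm1$ |
| $\{k\}$ with $1\le k\le d$ | $0$ | $\varepsilon$ | $-1$ |
| a set of two or more vertices that is not an edge | $3\varepsilon$ | $5\varepsilon$ | $+1$ |

In every case $N_{ll'}=0$ for $l,l'\in I$. We put

$$
g_i(q):=\sum_{l\in I}\nu_l(q_l+c)^+-m.
$$

(c) There are two *counter switches*, numbered $j=1,2$. The $j$th has $e_i=0$, $c_0^i=-K^3$, and $c_k^i=3$ for $1\le k\le d$. Its entries in block $j$ are

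$$
c^i_u=0,\qquad c^i_{w_l}=-2l,\qquad c^i_{z_l}=-2+3v_l^j(\mathbf 1),\qquad c^i_{\bar z_l}=-2-3v_l^j(\mathbf 1).
$$

All switches satisfy $|e_i|\le K$, $-K^3\le c^i_0\le3$, and $-K\le c_l^i\le9d$ for $l\in J$.

Introduce a variable $s_i$ for each switch and two more variables $\alpha,\beta$. For $W=(s,\omega,\alpha,\beta)$ and $\xi=(\delta,q,a,b,\tau)$, let $\Phi(W)=\xi$ denote the system

$$
\begin{aligned}
|s_i|&=\delta_i\quad\text{for all }i,\\
\omega-N\omega^+-\textstyle\sum_i s_i^+c^i&=q,\\
T\textstyle\sum_i s_i^+-\alpha&=a,\\
\beta-2R\textstyle\sum_i\chi_is_i^+&=b,\\
\textstyle\sum_i\big((\chi_i+2)R-e_i\big)s_i^+-\alpha^+-\beta^+-\operatorname{out}(\omega)&=\tau.
\end{aligned}\tag{3.5}
$$

It has one more equation than it has unknowns. The map $\Phi$ is homogeneous and, by (3.3), vanishes only at the origin.

Suppose that $\delta>0$ and that $W$ satisfies all equations except possibly the last. Put $S:=\{i\mid s_i>0\}$. Then $\omega$ solves (3.1) with right-hand side

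$$
\tilde q:=q+\sum_{i\in S}\delta_ic^i,
$$

and the last equation reads $E=0$, where

$$
E:=\tau+\Big(T\sum_{S}\delta_i-a\Big)^++\Big(b+2R\sum_{S}\chi_i\delta_i\Big)^++\sum_{S}\big(e_i-(\chi_i+2)R\big)\delta_i+\operatorname{out}(\omega). \tag{3.6}
$$

For $y\in\mathbb R^d$, let $q(y)$ have components $-y_k$ for $1\le k\le d$ and zeros elsewhere. Put

$$
\bar\xi(y):=(\mathbf 1,q(y),a^*,0,R).
$$

The table shows that

$$
\sigma_ig_i(q(y))\ge\varepsilon\qquad\text{for all }y\in Y\text{ and all test switches }i. \tag{3.7}
$$

For the last row, this holds because some $k\in I$ has $y_k=0$.

We will work in the compact box

$$
\Omega:=\{\xi\mid a=a^*,\ \|\delta-\mathbf 1\|_\infty\le\Delta,\ \|q\|_\infty\le2,\ |b|\le1,\ |\tau-R|\le1\}.
$$

For $\xi\in\Omega$ and $S=\{i\}$, formula (3.6) becomes

$$
E=\tau-R\delta_i+\tfrac12(1+\chi_i)b+\delta_ie_i+\operatorname{out}(\omega). \tag{3.8}
$$

For $\xi\in\Omega$ and a pair $S=\{i,i'\}$, it becomes

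$$
E=\big(T(\delta_i+\delta_{i'}-2)+2R\big)^++(\chi_i\chi_{i'}-2)R+\operatorname{out}(\omega)+E', \tag{3.9}
$$

where $|E'|\le2+10R\Delta+4K\le R/4$.

**3.3. Solutions near the graph.** The first lemma says that, along the graph, only a counter switch can produce a solution.

LEMMA 3.1. *Let $y$ be within $\ell_1$-distance $\varepsilon/10$ of $Y$. Let $\xi'$ vanish outside the positions of $q_{u_1},q_{u_2},\tau$, and let its entries $\xi'_{u_1},\xi'_{u_2},\xi'_\tau$ have absolute value at most $\varepsilon/10$. If $\Phi(W)=\bar\xi(y)+\xi'$, then for some $j\in\{1,2\}$ the vector $s^+$ is the unit vector of the $j$th counter switch, and*

$$
\Psi(v^j(y),u_j)=(-\xi'_\tau,\xi'_{u_j}).
$$

*Proof.* The right-hand side lies in $\Omega$ and has $\delta=\mathbf 1$ and $b=0$. Let $k:=|S|$. By (3.3), $|\operatorname{out}(\omega)|\le K^2(2+kK^3)$.

If $k=0$, then $E\ge R-1-2K^2>0$. If $k=2$, then (3.9) gives $|E-\chi_i\chi_{i'}R|\le R/2$. If $k\ge3$, then $E\ge T(k-2)-4kR>0$. Since $E=0$, we must have $S=\{i\}$, and then

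$$
E=\xi'_\tau+e_i+\operatorname{out}(\omega).
$$

Suppose that $i$ is a test or reference switch, and take $I=\emptyset$ in the latter case. If $\omega_l>0$ for some $l\in J\setminus I$, the equation for $\omega_l$ gives

$$
\sum_{l'\in J}\omega_{l'}^+>(K-2)/3\ge33d.
$$

As $c_0^i+e_i\ge-6d$, inequality (3.2) then yields $E>0$. Hence $\omega_l\le0$ on $J\setminus I$, and so $\omega_l=\tilde q_l$ on $I$. For a reference switch this gives $E=\xi'_\tau+\sigma_i\varepsilon\ne0$. For a test switch it gives $E=\xi'_\tau+g_i(q)$, and (3.7) implies $\sigma_iE\ge7\varepsilon/10$. Both are impossible.

Thus $i$ is the $j$th counter switch for some $j$. We have $\omega_k=3-y_k\in[1,5]$ for $1\le k\le d$, and $\omega_0<0$ by (3.3). In the other block, $w_0=w_1=w_2$, so all its $z_l,\bar z_l$ are at most $-K+15d<0$. In block $j$, we have $w_l^+=(u-2l)^+$, whence

$$
w_0^+-2w_1^++w_2^+=2-\vartheta(u),\qquad z_l=v^j_l(y)-\vartheta(u),\qquad \bar z_l=-v^j_l(y)-\vartheta(u). \tag{3.10}
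$$

The equation $E=0$ and the equation for $u$ are now the two asserted identities. ∎

In particular, $\xi^0:=\bar\xi(y^1)$ and $\xi^1:=\bar\xi(y^d)$ are not in the range of $\Phi$.

Next we describe solutions that prevent the right-hand side from leaving the graph. Let $\mathcal W$ consist of the singletons of test and reference switches, with $\sigma_S:=\sigma_i$, and the pairs $\{i,i'\}$ containing a reference switch, with $\sigma_S:=\chi_i\chi_{i'}$. For $S\in\mathcal W$, let $I$ be the set in the table if $S$ is a single test switch, and let $I=\emptyset$ otherwise.

For arbitrary $\xi$, define $W_S(\xi)$ by $s_i=\delta_i$ on $S$, $s_i=-\delta_i$ off $S$, and

$$
\omega=\tilde q+N\hat\omega,\qquad\alpha=T\sum_S\delta_i-a,\qquad\beta=b+2R\sum_S\chi_i\delta_i,
$$

where $\hat\omega_l=\tilde q_l^+$ on $I$ and $\hat\omega_l=0$ elsewhere. Let $E_S(\xi)$ be the corresponding value of (3.6). Both $W_S$ and $E_S$ are homogeneous and globally Lipschitz.

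For $\xi\in\Omega$ we have $\omega_l=\tilde q_l$ on $I$, and $\omega_l\le2-K(1-\Delta)+18d<0$ on $J\setminus I$. Therefore $N\hat\omega=N\omega^+$. Since the inequalities are strict, $W_S(\xi)$ solves all but the last equation of (3.5) for $\xi$ in a neighborhood of $\Omega$.

On $\Omega$, we have $\omega_0>0$ if $S$ is a single test switch, and $\operatorname{out}(\omega)=0$ for the other sets in $\mathcal W$. From (3.2) and (3.7)–(3.9),

$$
\sigma_SE_S(\bar\xi(y))\ge\varepsilon\qquad\forall y\in Y,\ \forall S\in\mathcal W. \tag{3.11}
$$

LEMMA 3.2. *Let $\xi\in\Omega$ satisfy $\sigma_SE_S(\xi)\ge-\varepsilon/2$ for all $S\in\mathcal W$, and put $y:=-(q_1,\dots,q_d)$. Then all inequalities defining $\Omega$ are strict, $|\tau-R|\le2\varepsilon$, and $|q_l|\le4\varepsilon$ for $l\in J^1\cup J^2$. Moreover,*

$$
\Pi(\xi):=\frac{(y-3\varepsilon\mathbf 1)^+}{\|(y-3\varepsilon\mathbf 1)^+\|_1}
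$$

*is well defined, belongs to $Y$, and satisfies $\|\Pi(\xi)-y\|_1\le8d\varepsilon$.*

*Proof.* Consider a pair in $\mathcal W$. If $\chi_i=\chi_{i'}$, the first term of (3.9) must be positive. If $\chi_i\ne\chi_{i'}$, it is at most $4R$. Writing $x_i:=\delta_i-1$, we get

$$
x_i+x_{i'}\ge-\Delta/5\ \text{ if }\chi_i=\chi_{i'},\qquad x_i+x_{i'}\le\Delta/5\ \text{ if }\chi_i\ne\chi_{i'}.
$$

Given any switch $i$, let $k,k'$ be the two reference switches of the opposite sign $\chi$. Then

$$
2x_i=(x_i+x_k)+(x_i+x_{k'})-(x_k+x_{k'})\le3\Delta/5.
$$

Pairing $i$ with a different reference switch of the same sign now gives $x_i\ge-\Delta/2$. Hence $|x_i|<\Delta$.

Put $\tau':=\tau-R$. By (3.8), up to an error of at most $2R\Delta=\varepsilon/2$, the value $E_{\{i\}}$ equals

$$
\tau'+\tfrac12(1+\chi_i)b+\sigma_i\varepsilon\qquad\text{or}\qquad\tau'+q_0+g_i(q)
$$

for a reference or test switch, respectively. Each of these expressions, multiplied by $\sigma_i$, is thus at least $-\varepsilon$.

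The reference switches give $|\tau'|\le2\varepsilon$ and $|\tau'+b|\le2\varepsilon$. The five rows of the table give, in order,

$$
|\tau'+q_0|\le2\varepsilon,\quad |q_l|\le4\varepsilon,\quad \Big|\sum_ky_k-1\Big|\le2\varepsilon,\quad y_k\ge-2\varepsilon,\quad \sum_{k\in I}(3\varepsilon-y_k)^+\ge\varepsilon.
$$

Let $\hat y:=(y-3\varepsilon\mathbf 1)^+$. Then $\|\hat y-y\|_1\le3d\varepsilon$ and $|\|\hat y\|_1-1|\le5d\varepsilon$. By the last inequality in the display, the support of $\hat y$ is a vertex or an edge. This proves the claims about $\Pi$. Finally, $|y_k|\le1+8d\varepsilon<2$ and $|b|,|q_0|\le4\varepsilon$, so all inequalities defining $\Omega$ are strict. ∎

To read the $j$th counter, we leave $u_j$ free. Let $S$ consist of the $j$th counter switch, and define $W^j(\xi,u)$ as follows. Take $s,\alpha,\beta$ as in the definition of $W_S$, and set $u_j=u$. Compute the other components of $\omega$ from (3.1) with right-hand side $\tilde q$, in the order listed there, replacing the positive parts of all variables in the other block by zero. The map $W^j$ is homogeneous and globally Lipschitz. Let

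$$
\Psi^j(\xi,u):=\big(E,\ u-\tilde q_u-w_0^++w_2^++z_2^+-\bar z_2^+\big)
$$

be the resulting residuals of the last equation and of the equation for $u_j$.

LEMMA 3.3. *For $\xi$ in a neighborhood of $\Omega$ and $u\in[-1,2]$, the equality $\Psi^j(\xi,u)=0$ implies $\Phi(W^j(\xi,u))=\xi$. If $\xi$ satisfies the hypotheses of Lemma* 3.2*, then*

$$
\|\Psi^j(\xi,u)-\Psi(v^j(\Pi(\xi)),u)\|_\infty\le\tfrac1{10}\qquad\forall u\in[-1,2].
$$

*Proof.* On $\Omega\times[-1,2]$, the components in the other block are at most $2-K(1-\Delta)+18d<0$. Replacing their positive parts by zero was therefore correct, also in a neighborhood. This proves the first claim. All components indexed by $J$ are at most $K$, so $\omega_0<0$ and

$$
E=\tau-R\delta_i+z_1^+-\bar z_1^+,
$$

where $i$ is the counter switch.

At $\bar\xi(\Pi(\xi))$, calculation (3.10) shows that $\Psi^j$ equals $\Psi(v^j(\Pi(\xi)),u)$. Passing from this point to $\xi$ changes each component of $\tilde q$ in block $j$ by at most $4\varepsilon+K\Delta\le5\varepsilon$. It changes $(\tilde q_1,\dots,\tilde q_d)$ by at most $9d\varepsilon$ in the $\ell_1$-norm. Thus each $w_l$ changes by at most $5\varepsilon$, and each $z_l,\bar z_l$ by at most $25\varepsilon+27d\varepsilon\le40d\varepsilon$. Both residuals change by at most $80d\varepsilon+15\varepsilon\le1/10$. ∎

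## 4. Stability analysis for the square system.

Add two variables $t,t'$. For $\zeta=(t,t',W)\in\mathbb R^n$, define

$$
\mathcal H(\zeta):=\Big(t'-t^+,\ \ \Phi(W)-t^-\xi^0-(t')^+\xi^1\Big)\in\mathbb R^n. \tag{4.1}
$$

This system is square and homogeneous. A zero with $t\ne0$ would put $\xi^0$ or $\xi^1$ in the range of $\Phi$. Hence $\mathcal H$ vanishes only at the origin.

We first show that a perturbation with small Lipschitz constant can remove all zeros only by encoding an admissible path.

THEOREM 4.1. *Suppose that the counter graph has no admissible path. Then there is $\eta>0$ such that $\mathcal H+r$ has a zero for every $r:\mathbb R^n\to\mathbb R^n$ with Lipschitz constant at most $\eta$.*

*Proof.* Below, $C$ denotes constants depending only on the graph, and $\eta$ is chosen small in terms of the graph. Suppose that $\mathcal H+r$ has no zero. We construct an admissible path.

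*Step 1: Elimination of variables.* Write $r=(r_1,r_2)$ according to (4.1). By the contraction principle, the equation $t'=t^+-r_1(t,t',W)$ has a unique solution $t'(t,W)$. It is continuous, and it is Lipschitz in $W$ with constant $2\eta$. Put

$$
\Xi(t,W):=t^-\xi^0+t'(t,W)^+\xi^1-r_2(t,t'(t,W),W),\qquad \xi(t):=\Xi(t,0).
$$

Then $\Xi$ is continuous and is Lipschitz in $W$ with constant $C\eta$. By assumption,

$$
\Phi(W)\ne\Xi(t,W)\qquad\forall(t,W). \tag{4.2}
$$

Taking $W=0$ shows that $\xi(t)\ne0$. Since $\|r(\zeta)\|\le\|r(0)\|+\eta\|\zeta\|$, we also have

$$
\limsup_{t\to-\infty}\Big\|\frac{\xi(t)}{|t|}-\xi^0\Big\|\le C\eta,\qquad
\limsup_{t\to+\infty}\Big\|\frac{\xi(t)}{t}-\xi^1\Big\|\le C\eta. \tag{4.3}
$$

For each $S\in\mathcal W$, the map $\xi\mapsto\Xi(t,W_S(\xi))$ is a contraction. Its fixed point $\xi_S(t)$ is continuous in $t$ and satisfies

$$
\|\xi_S(t)-\xi(t)\|\le C\eta\|\xi(t)\|. \tag{4.4}
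$$

*Step 2: Confinement to the graph.* The cone $\mathbb R_+\Omega$ is closed, and therefore so is

$$
\mathcal T:=\{t\in\mathbb R\mid \xi(t)\in\mathbb R_+\Omega,\ \ \sigma_SE_S(\xi_S(t))\ge0\ \ \forall S\in\mathcal W\}.
$$

The point $\xi^0$ is interior to that cone. By (3.11), (4.3), and (4.4), the set $\mathcal T$ contains all sufficiently negative $t$.

Let $t\in\mathcal T$, and write $\xi(t)=\lambda(t)\hat\xi(t)$ with $\lambda(t)>0$ and $\hat\xi(t)\in\Omega$. By (4.4), $\xi_S(t)/\lambda(t)$ is within $C\eta$ of $\hat\xi(t)$. Hence $W_S(\xi_S(t))$ satisfies all but the last equation of $\Phi(W)=\xi_S(t)$. If $E_S(\xi_S(t))$ were zero, it would satisfy the last one too, contrary to (4.2). Thus $\sigma_SE_S(\xi_S(t))>0$ for every $S\in\mathcal W$.

It follows that $\sigma_SE_S(\hat\xi(t))\ge-C\eta\ge-\varepsilon/2$. By Lemma 3.2, $\xi(t)$ is interior to $\mathbb R_+\Omega$. So $\mathcal T$ is also open, and $\mathcal T=\mathbb R$.

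The function $\lambda$ is continuous, since $a^*\lambda(t)$ is a component of $\xi(t)$. Consequently $\gamma(t):=\Pi(\hat\xi(t))$ is a continuous path in $Y$. By (4.3) and the definition of $\Pi$, it equals $y^1$ for all sufficiently negative $t$ and $y^d$ for all sufficiently positive $t$.

*Step 3: The zero tests.* Fix $j$. For $u\in[-1,2]$, let $\xi^j(t,u)$ be the fixed point of the contraction

$$
\xi\longmapsto\Xi\big(t,W^j(\xi,\lambda(t)u)\big).
$$

It is continuous in $(t,u)$ and lies within $C\eta\lambda(t)$ of $\xi(t)$. Define

$$
\widetilde\Psi(t,u):=\Psi^j\big(\xi^j(t,u)/\lambda(t),u\big),\qquad \Psi^*(t,u):=\Psi(v^j(\gamma(t)),u).
$$

By (4.2), homogeneity, and Lemma 3.3, the map $\widetilde\Psi$ has no zero and

$$
\|\widetilde\Psi(t,u)-\Psi^*(t,u)\|_\infty\le\tfrac1{10}+C\eta<\tfrac12. \tag{4.5}
$$

Let $t_0<t_1$ be two times at which $v^j(\gamma(t))=(3,0)$. On the boundary of the rectangle $[t_0,t_1]\times[-1,2]$, formula (3.4) gives

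$$
\Psi^*(t,2)=v^j(\gamma(t)),\qquad \Psi^*(t,-1)=\big((v_1^j(\gamma(t))-2)^+,-1\big),
$$

and $\Psi^*_1\ge1$ on the sides $t=t_0$ and $t=t_1$. Thus $\|\Psi^*\|_\infty\ge1/2$ on the boundary. By (4.5), $\Psi^*$ has the same winding number along the boundary as $\widetilde\Psi$. This number is zero because $\widetilde\Psi$ has no zero in the rectangle.

The three sides other than $u=2$ are mapped by $\Psi^*$ into the closed right half-plane, along a path that starts and ends at $(3,0)$. They contribute no change of argument. The argument of $v^j(\gamma(t))$ therefore has zero net change between $t_0$ and $t_1$.

This holds for $j=1,2$, so the restriction of $\gamma$ to a large interval is admissible, a contradiction. ∎

Conversely, an admissible path can be turned into a polynomial perturbation.

THEOREM 4.2. *Suppose that the counter graph has an admissible path. Then there is a polynomial map $\mathcal R:\mathbb R^n\times\mathbb R\to\mathbb R^n$ with $\mathcal R(\cdot,0)=0$ such that, for all sufficiently small $p>0$, the equation*

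$$
\mathcal H(\zeta)+\mathcal R(\zeta^+,p)=0
$$

*has no solution with $\|\zeta^+\|\le1$.*

*Proof.* The range of $\Phi$ is closed and omits $\xi^0$ and $\xi^1$. Choose $\varepsilon'\in(0,\varepsilon/10]$ such that

$$
\bar\xi(y)+\xi'\notin\operatorname{range}\Phi\quad\text{if }\min\{\|y-y^1\|_1,\|y-y^d\|_1\}\le\varepsilon'\text{ and }\|\xi'\|\le\varepsilon'. \tag{4.6}
$$

Take an admissible path $\gamma:[0,1]\to Y$ satisfying (2.1), and extend it by $y^d$ on $[1,2]$. Choose a polynomial map $P$ with $\|P-\gamma\|_1\le\varepsilon'$ on $[0,2]$, and let $D\ge1$ bound its degree.

*Step 1: Directions that store the counters.* For $t\in[0,1]$, the vector $v^j(P(t))$ is within $3\varepsilon'$ of $v^j(\gamma(t))\in V$. It therefore has a continuous argument $\tilde\theta^j(t)$ with $|\tilde\theta^j(t)-\theta^j(t)|<\pi/2$. Put

$$
\varphi(u):=\min\{1,4-2\vartheta(u)\},\qquad
\psi^j(t,u):=\big(\cos(\varphi(u)\tilde\theta^j(t)),\ \sin(\varphi(u)\tilde\theta^j(t))\big).
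$$

Since $\varphi$ vanishes outside $(0,4)$, we have $\psi^j(t,u)=\psi^j(t,u^+)$. We claim that

$$
\big\langle\Psi(v^j(P(t)),u),\psi^j(t,u)\big\rangle\ge0\qquad\forall t\in[0,1],\ \forall u\in\mathbb R. \tag{4.7}
$$

Write $v:=v^j(P(t))$. If $\vartheta(u)\le3/2$, then $\psi^j=v/\|v\|$, and each $\Psi_l$ is zero or has the sign of $v_l$. If $\vartheta(u)>3/2$, then

$$
\Psi(v,u)=\big((v_1-\vartheta(u))^+,\ (u-4)^+-u^-\big).
$$

The second component is nonzero only when $u\notin[0,4]$, and then $\psi_2^j=0$. The first is nonzero only when $v_1>3/2$, and then (2.1) gives $\theta^j(t)=0$, so that $\psi_1^j>0$. This proves (4.7).

*Step 2: The perturbation.* There is $\rho_0$ such that $\|W\|\le\rho_0$ whenever $\Phi(W)$ is within $\varepsilon'$ of $\bar\xi(P([0,1]))$. Let $i_1,i_2$ be the counter switches. By the Weierstrass theorem, choose a polynomial map $Q(t,W^+)$ into the space of right-hand sides, whose only nonzero components are $Q_{u_1},Q_{u_2},Q_\tau$, such that

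$$
\big|Q_{u_j}+\psi_2^j(t,u_j^+)\big|\le\tfrac12,\qquad
\Big|Q_\tau-\sum_{j=1}^2s_{i_j}^+\psi_1^j(t,u_j^+)\Big|\le\tfrac12 \tag{4.8}
$$

for $t\in[0,1]$ and $\|W\|\le\rho_0$. Let $D'$ bound the degree of $Q$. With $\mu:=p^{D+1}$, define

$$
\mathcal R(\zeta^+,p):=\Big(p,\ \ -\mu\,\bar\xi\big(P(t^+/p)\big)-\mu^{D'+2}Q\big(t^+/p,W^+/\mu\big)\Big).
$$

After cancellation, this is a polynomial in $(\zeta^+,p)$ that is divisible by $p$.

*Step 3: Absence of solutions.* Let $p>0$ be small, and suppose that $\zeta$ is a solution with $\|\zeta^+\|\le1$. Then $t'=t^+-p$. Since $\bar\xi$ is affine, the remaining equations say that

$$
\Phi(W/\lambda)=\bar\xi(y)+\xi',
$$

where

$$
\lambda:=t^-+(t-p)^++\mu,\qquad
y:=\frac{t^-y^1+(t-p)^+y^d+\mu P(t^+/p)}{\lambda},
$$

and $\xi':=\lambda^{-1}\mu^{D'+2}Q(t^+/p,W^+/\mu)$. As $\lambda\ge\mu$ and $p\ge\mu$, we have $\|\xi'\|=O(\mu)$ uniformly in $\zeta$. Hence $\|\xi'\|\le\varepsilon'$ for small $p$.

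If $t<0$, then $\|y-y^1\|_1\le\varepsilon'$. If $p<t\le2p$, then $\|y-y^d\|_1\le\varepsilon'$. If $2p<t\le1$, then $\lambda\ge t/2$ and

$$
\|y-y^d\|_1=O\big(p^{D+1}(t/p)^D/t\big)=O(p).
$$

Each of these cases contradicts (4.6).

Thus $\hat t:=t/p\in[0,1]$, $\lambda=\mu$, and $y=P(\hat t)$. In particular, $\|W/\mu\|\le\rho_0$. By Lemma 3.1, $s^+/\mu$ is the unit vector of some $i_j$, and

$$
\Psi\big(v^j(P(\hat t)),u_j/\mu\big)=\mu^{D'+1}(-Q_\tau,Q_{u_j}).
$$

By (4.8), the vector $(-Q_\tau,Q_{u_j})$ is within $1/\sqrt2$ of the unit vector $-\psi^j(\hat t,u_j/\mu)$. The inner product in (4.7) is therefore negative, which is a contradiction. ∎

## 5. Applications to $(\mathrm{MPEC}_p)$.

We now pass from (4.1) to an LCP, using the standard correspondence between complementarity problems and piecewise linear equations [3]. In case (i) of the following theorem, the conclusions of [10, Theorems 5.2 and 5.4] about locally optimal solutions hold with a Lipschitz rate. In case (ii), even local feasibility is lost.

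THEOREM 5.1. *From a two-register machine one can compute an integer $R_0$-matrix $M$ with the following properties.*

(i) *If the machine does not halt, then for every parametrization of* (1.1) *there are $\rho,\kappa>0$ such that, for all sufficiently small $p$,*

$$
\emptyset\ne\mathcal O(p)\cap\mathcal B_\rho\subseteq\mathcal X(p)\cap\mathcal B_\rho\subseteq\{x\mid\|x\|\le\kappa\|p\|\}.
$$

*In particular, $M$ is persistent and $\mathcal O\cap\mathcal B_\rho$ is continuous at $p=0$.*

(ii) *If the machine halts, then there is a polynomial map $r(x,p)$, with $p\in\mathbb R$ and $r(\cdot,0)=0$, such that*

$$
0\le x\perp Mx+r(x,p)\ge0
$$

*has no solution with $\|x\|\le1$ for any sufficiently small $p>0$. In particular, $M$ is not persistent.*

*Consequently, it is undecidable whether a given integer $R_0$-matrix is persistent.*

*Proof.* Apply Lemma 2.1 and form (4.1). We can write

$$
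\mathcal H(\zeta)=A\zeta^+-B\zeta^-
$$

with computable rational square matrices $A$ and $B$. The last row of $B$ involves only $t^-$, with coefficient $R\ne0$. Apart from $t^-$, each other row involves exactly one component of $\zeta^-$, with coefficient $\pm1$, and these components are distinct. Hence $B$ is nonsingular.

Choose a positive integer $k$ such that $M:=kB^{-1}A$ is an integer matrix. For any map $r$, a point $x$ satisfies $0\le x\perp Mx+r(x)\ge0$ if and only if $x=\zeta^+$ for a solution of

$$
\mathcal H(\zeta)+k^{-1}B\,r(\zeta^+)=0. \tag{5.1}
$$

Indeed, (5.1) says that $k\zeta^-=M\zeta^++r(\zeta^+)$. Taking $r=0$ shows that $M$ is an $R_0$-matrix. Statement (ii) follows from Theorem 4.2 with $r:=kB^{-1}\mathcal R$.

To prove (i), fix a parametrization. By the implicit function theorem, there is $\rho>0$ such that, for small $p$, the map $G(\cdot,p)$ has a local inverse $X(\cdot,p)$ on $\bar{\mathcal B}_{2\rho}$ whose range contains $\bar{\mathcal B}_\rho$. The map $X$ is $C^2$, and $X(\tilde x,0)=\tilde x$. In the variable $\tilde x$, the constraint reads

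$$
0\le\tilde x\perp M\tilde x+r(\tilde x,p)\ge0,\qquad r(\tilde x,p):=H(X(\tilde x,p),p)-M\tilde x.
$$

Since $r(\cdot,0)=0$, both $r$ and its derivative in $\tilde x$ are $O(\|p\|)$ uniformly on $\bar{\mathcal B}_{2\rho}$. Extend $r(\cdot,p)$ to $\mathbb R^n$ by composing it with the projection onto this ball. The supremum norm and Lipschitz constant of the extension are still $O(\|p\|)$.

By Theorem 4.1, equation (5.1) has a solution for all small $p$. Since $\|\mathcal H(\zeta)\|\ge c\|\zeta\|$ for some $c>0$, all its solutions are $O(\|p\|)$. In particular, they lie where the extension agrees with $r$. It follows that $\mathcal X(p)\cap\bar{\mathcal B}_\rho$ is nonempty, compact, and contained in a ball of radius $\kappa\|p\|<\rho$. Any minimizer of $f(\cdot,p)$ over this set is locally optimal. Continuity at $p=0$ follows because $\mathcal O(0)=\{0\}$. ∎

Statement (i) covers all $C^2$ parametrizations, while (ii) uses a polynomial one. Persistence therefore remains undecidable if Definition 2.1 is restricted to $C^\infty$, analytic, or polynomial data.

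The next result limits every attempt to weaken the MPEC-NNAMCQ in [10, Theorems 5.2 and 5.4]. It applies to any condition whose validity on integer data can be established by a finite, mechanically checkable certificate.

COROLLARY 5.1. *Let $\mathcal Q$ be a recursively enumerable set of persistent integer $R_0$-matrices. Then infinitely many persistent integer $R_0$-matrices lie outside $\mathcal Q$.*

*Proof.* Otherwise the set of all persistent integer $R_0$-matrices would be the union of $\mathcal Q$ and a finite set, and hence recursively enumerable. By Theorem 5.1, the set of nonhalting machines would then be recursively enumerable. ∎

Nor can persistence be tested on perturbations of bounded degree. Call $M$ *$D$-persistent* if, for every $\rho>0$, there is $\eta>0$ with the following property. The problem $0\le x\perp Mx+r(x)\ge0$ has a solution in $\mathcal B_\rho$ whenever $r$ is a polynomial map of degree at most $D$ whose coefficients are bounded by $\eta$ in absolute value.

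COROLLARY 5.2. *For every computable function $D$ from integer matrices to positive integers, there is an integer $R_0$-matrix $M$ that is $D(M)$-persistent and satisfies the conclusion of Theorem* 5.1(ii).

*Proof.* For given $M$, the statement that $M$ is $D(M)$-persistent is a first-order sentence over the ordered field of real numbers. Such sentences are decidable [17].

The matrix of a nonhalting machine is $D(M)$-persistent, by Theorem 5.1(i) with the coefficients of $r$ as parameters. If the corollary were false, no matrix of a halting machine would be $D(M)$-persistent. We could then decide the halting problem. ∎

Taking $D\equiv1$ gives an LCP whose unique solution survives all small changes of its matrix and constant term, but is destroyed by a polynomial perturbation.

## 6. Concluding remarks.

The sufficient conditions of [10] for persistence can be weakened, but no condition that an algorithm can verify is also necessary. The obstruction is already present for a single LCP with one solution, where neither the objective nor any second-order condition plays a role.

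The matrices in Theorem 5.1 have unbounded order, and we make no claim about a fixed order. The theorem concerns feasible points and locally optimal solutions; it does not assert that the perturbed solutions in case (i) have multipliers. We also do not know whether persistence is decidable for symmetric matrices. That case is of particular interest because the LCP is then the stationarity system of a quadratic program over the nonnegative orthant.

## REFERENCES

[1] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, *The stability of saturated linear dynamical systems is undecidable*, J. Comput. System Sci., 62 (2001), pp. 442–462.

[2] J. H. Conway, *Unpredictable iterations*, in Proceedings of the 1972 Number Theory Conference, University of Colorado, Boulder, 1972, pp. 49–52.

[3] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

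[4] A. L. Dontchev and R. T. Rockafellar, *Characterizations of strong regularity for variational inequalities over polyhedral convex sets*, SIAM J. Optim., 6 (1996), pp. 1087–1105.

[5] P. Franek and M. Krčál, *Robust satisfiability of systems of equations*, J. ACM, 62 (2015); arXiv:1402.0858.

[6] P. Franek, S. Ratschan, and P. Zgliczynski, *Quasi-decidability of a fragment of the first-order theory of real numbers*, J. Automat. Reason., 57 (2016), pp. 157–185.

[7] H. Gfrerer and D. Klatte, *Lipschitz and Hölder stability of optimization problems and generalized equations*, Math. Program., 158 (2016), pp. 35–75.

[8] M. S. Gowda, *Applications of degree theory to linear complementarity problems*, Math. Oper. Res., 18 (1993), pp. 868–879.

[9] M. S. Gowda and J.-S. Pang, *On solution stability of the linear complementarity problem*, Math. Oper. Res., 17 (1992), pp. 77–83.

[10] L. Guo, G.-H. Lin, and J. J. Ye, *Stability analysis for parametric mathematical programs with geometric constraints and its applications*, SIAM J. Optim., 22 (2012), pp. 1151–1176.

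[11] C. D. Ha, *Stability of the linear complementarity problem at a solution point*, Math. Program., 31 (1985), pp. 327–338.

[12] A. F. Izmailov, *Mathematical programs with complementarity constraints: Regularity, optimality conditions and sensitivity*, Comput. Math. Math. Phys., 44 (2004), pp. 1145–1164.

[13] L. M. Kelly and L. T. Watson, *Q-matrices and spherical geometry*, Linear Algebra Appl., 25 (1979), pp. 175–189.

[14] M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, NJ, 1967.

[15] E. L. Post, *Recursive unsolvability of a problem of Thue*, J. Symbolic Logic, 12 (1947), pp. 1–11.

[16] S. M. Robinson, *Generalized equations and their solutions, part II: Applications to nonlinear programming*, Math. Program. Stud., 19 (1982), pp. 200–221.

[17] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed., University of California Press, Berkeley, 1951.
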